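# First-Order Rewriting of Hierarchical Artifact Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Artifact Systems (HAS) model data-driven workflows with a task hierarchy, concurrency and updatable artifact relations. Their verification is known to be decidable for the hierarchical logic HLTL-FO, over databases with keys, foreign keys and real arithmetic. We show that decidability has a cause that is independent of the data. For every HAS and every ω-regular property, both with quantifier-free conditions, the structures on which the property fails are exactly the models of one existential first-order sentence. The sentence is computable for HLTL-FO and for regular safety properties of finite executions. It is computable for all ω-regular properties, including LTL-FO, if the parents of the tasks that own artifact relations lie on one branch of the hierarchy. In these three cases, verification over any class of structures is decidable if and only if quantifier-free satisfiability over that class is. On every hierarchy that violates the branch condition, LTL verification is undecidable. The proofs combine a tree-depth bound on the data flow with a model-theoretic decomposition of arbitrary structures. They give no complexity upper bound.

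## 1. Introduction

Artifact systems specify business processes by services whose pre- and post-conditions query a database. Verifying such a system means checking a temporal property on all runs over all admissible databases. The problem is undecidable in general, and a long line of work has identified decidable combinations of a process model, a kind of data and a property language [1, 2, 3, 4, 10].

The Hierarchical Artifact Systems of Deutsch, Li and Vianu [5] are among the richest of these models. A HAS is a tree of concurrent tasks, each with variables and an unbounded, updatable artifact relation. Verification is shown decidable in [5] by a symbolic representation built for the data at hand: isomorphism types for keys and foreign keys, and cell decompositions for real arithmetic. Properties must be written in the hierarchical logic HLTL-FO, because ordinary LTL on global runs is undecidable.

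This leaves two basic questions. For which data can such workflows be verified? And on which hierarchies can one verify global temporal properties? We answer both.

**Rewriting.** Temporal correctness of a HAS is a first-order property of its data. For every HAS and every ω-regular property there is a sentence Ψ that holds in a structure, finite or infinite, exactly when some run on that structure violates the property. If the conditions are quantifier-free, Ψ is existential (Theorem 4). Thus ¬Ψ is the weakest integrity constraint under which the workflow is correct.

**Data.** The sentence is computable for HLTL-FO and for regular safety properties of finite executions (Theorem 7). With quantifier-free conditions, verification over a class of structures is therefore equivalent to quantifier-free satisfiability over that class (Corollary 8). We need no quantifier elimination, amalgamation or terminating chase. This recovers the decidability theorems of [5] and also covers arbitrary functional dependencies, linear integer arithmetic, strings, and numbers stored in artifact relations.

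**Hierarchies.** A hierarchy has a *fork* if two incomparable tasks each have a child with an artifact relation. Without a fork, Ψ is computable for every ω-regular property, and so for full LTL-FO (Theorem 7). With a fork, LTL verification is undecidable (Theorem 16).

The main obstacle is that artifact relations are sets. The values that a run relates through its conditions form a structure of bounded tree-depth. But a run also depends on tuples that are stored together being distinct, and these inequalities have no such bound. We overcome this by approximating any structure with a finite tree-shaped *template*. On the unfolding of a template, a HAS behaves like a counter system. Compactness then shows that finitely many templates suffice.

The paper is organized as follows. Section 2 presents the model, and Section 3 the properties and main results. Section 4 proves the rewriting theorem and Section 5 makes it effective. Section 6 treats undecidability. We discuss related work in Section 7 and conclude. The longer proofs are in the appendix.

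## 2. Framework

We keep the control and data-flow rules of [5] and drop all assumptions on the data. A *structure* $M$ is any nonempty first-order structure over a finite vocabulary with a constant $\mathtt{null}$. It comprises the database and any background domain, such as the reals. A *condition* is a first-order formula.

**Definition 1.** A *HAS* $\Gamma$ is a finite rooted tree of *tasks*. Each task $T$ has:

- a nonempty tuple $\bar x_T$ of variables, among them *inputs* $\bar u_T$ and a set of *protected* variables;
- optionally an *artifact relation*, with a tuple $\bar s_T$ of distinct protected non-input variables;
- an *initial* and a *closing* condition on $\bar x_T$;
- finitely many *internal services* $\langle\pi,\psi,\delta\rangle$, where $\pi,\psi$ are conditions on $\bar x_T$ and $\delta\subseteq\{+,-\}$, with $\delta=\emptyset$ if $T$ has no artifact relation;
- for each child $C$, an *opening* condition on $\bar x_T$, a map $f_C$ from $\bar u_C$ to $\bar x_T$, and a partial map $g_C$ from the non-input variables of $T$ to $\bar x_C$.

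The *hierarchy* of $\Gamma$ is its tree, together with the information of which tasks have an artifact relation.

**Definition 2.** An *execution* on $M$ is a finite or infinite sequence of steps. Each active task holds a valuation of its variables in $M$ and a finite set of tuples as the content of its relation. The first step opens the root, with an empty relation and a valuation satisfying its initial condition. Every other step is one of the following.

- *Opening* a child $C$ of an active task $T$. The opening condition must hold, and $C$ must not yet have been opened in the current segment of $T$. A *segment* of $T$ starts whenever $T$ is opened or applies an internal service. The child gets an empty relation and a valuation that satisfies its initial condition, with inputs copied from $T$ through $f_C$.
- An *internal service* $\langle\pi,\psi,\delta\rangle$ of an active task $T$ with no active child. The valuation changes from $\nu$ to some $\nu'$ with the same inputs, where $\pi(\nu)$ and $\psi(\nu')$ hold. If $+\in\delta$, then $\nu(\bar s_T)$ is added to the relation. Next, if $-\in\delta$, then $\nu'(\bar s_T)$ must be in the relation and is removed.
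- *Closing* an active non-root task $C$ with no active child. Its closing condition must hold. Each parent variable $z$ in the domain of $g_C$ receives the value of $g_C(z)$, except that a protected $z$ is overwritten only if it is null and the returned value is not.

An *activation* of a task lasts from an opening to the matching closing, if there is one. A *run* is an infinite execution in which every activation that never closes contains infinitely many steps of its task or of that task's descendants.

The model of [5] is the following special case. The structure is a finite database with keys and foreign keys, together with the identifier domains and the reals. The protected variables are the ID variables, and non-input variables start as null or 0. Sorts are enforced by adding sort predicates to initial conditions and post-conditions. Inputs occurring in $\bar s_T$ give constant columns, which can be dropped. Our runs are then the global runs of [5].

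## 3. Temporal Properties

Fix for each task $T$ a finite set $\Phi_T$ of conditions on $\bar x_T$. It contains those used by $\Gamma$, those used by the property, and $z=\mathtt{null}$ for every variable $z$. The *color* of a valuation is the set of conditions in $\Phi_T$ that it satisfies. The *trace* of an execution lists, for each step, the service applied (openings and closings included) and the resulting colors of the active tasks.

**Definition 3.** An *error specification* is a set $L$ of traces given by a Büchi automaton or by a finite automaton. An *error* on $M$ is a run in the first case, and a finite execution in the second, whose trace is in $L$. In the second case $L$ is a *safety* specification.

Being a run is an ω-regular condition on traces, so we assume it is built into every Büchi specification.

An LTL-FO formula is an LTL formula over services and conditions. Its violations form an error specification. Two further features of the logics in [5] are covered as well. Universally quantified global variables become additional inputs of all tasks. An atom stating that a tuple $\bar z$ of global variables is in the relation of $T$ is computed from the trace by one bit of automaton state, once $\bar s_T=\bar z$ is in $\Phi_T$.

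An activation *observes* its own steps and the openings and closings of its children. These steps, with its own colors, form its *local trace*. An HLTL-FO formula for $T$ is an LTL formula on local traces of $T$, with extra propositions $[\varphi]_C$. Such a proposition says that the child $C$ is being opened and that the resulting activation satisfies $\varphi$.

As in [5], for each truth assignment $\eta$ to the subformulas for $T$ there is an automaton $B(T,\eta)$ that checks $\eta$. It reads finite or infinite local traces whose child openings are annotated with assignments. A run violates the formula iff its activations can be given assignments so that all local traces are accepted and the root's assignment makes the formula false. Running these automata side by side gives an error specification.

**Theorem 4.** *For every HAS $\Gamma$ and error specification $L$ there is a sentence $\Psi=\exists\bar y\,\beta$ such that, for every structure $M$,*
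$$\Gamma\text{ has an error on }M\iff M\models\Psi .$$
*Here $\beta$ is a Boolean combination of equalities and of conditions from the sets $\Phi_T$, applied to variables in $\bar y$.*

**Example 5.** Let a single task insert and retrieve elements of a unary database relation $R$, and let three consecutive retrievals be an error. Then $\Psi$ says that $R$ has three distinct elements. The inequalities arise from the set semantics alone.

**Definition 6.** A task is a *host* if one of its children has an artifact relation. A hierarchy has a *fork* if it has two hosts, neither of which is an ancestor of the other.

**Theorem 7.** *The sentence $\Psi$ is computable in each of the following cases:*

*(a) $L$ is given as the set of violations of an HLTL-FO formula;*

*(b) $L$ is a safety specification;*

*(c) the hierarchy of $\Gamma$ has no fork.*

**Corollary 8.** *Let $\mathcal K$ be any class of structures, and consider systems and properties with quantifier-free conditions. In each of the cases (a)–(c), the existence of an error on some member of $\mathcal K$ is decidable iff satisfiability of quantifier-free formulas over $\mathcal K$ is decidable.*

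*Proof.* An error exists iff $\beta$ is satisfiable over $\mathcal K$. Conversely, a formula is satisfiable iff a single task with that initial condition and an always enabled service has an execution, equivalently a run. ∎

## 4. First-Order Rewriting

Fix $\Gamma$ and $L$. The proof of Theorem 4 has three ingredients. Section 4.1 extracts from each error a structure of bounded tree-depth. Section 4.2 approximates arbitrary structures by templates. Section 4.3 analyzes $\Gamma$ on templates. We combine them in Section 4.4.

### 4.1 Data Flow

A *colored structure* is a relational structure with a symbol $R_{T,\kappa}$ of arity $|\bar x_T|$ for each task $T$ and each $\kappa\subseteq\Phi_T$. A tuple may have several colors or none. Each structure $M$ defines a colored structure $M^c$, in which $R_{T,\kappa}$ consists of the valuations of color $\kappa$.

Executions on a colored structure $A$ are defined as before, with two changes.

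1. Whenever a task $T$ gets a new valuation $\nu$, it chooses a color $\kappa$ with $R_{T,\kappa}(\nu)$. All conditions, including the null tests, are read from the chosen colors.
2. After each step, the artifact relations may lose any tuples.

We call $A$ *bad* if it has an execution with trace in $L$. By an *embedding* we mean an injective homomorphism.

**Lemma 9.** *(i) $\Gamma$ has an error on $M$ iff $M^c$ is bad. (ii) If a bad structure embeds in $A$, then $A$ is bad. (iii) Badness of finite colored structures is decidable.*

*Proof.* For (i), suppress the losses in an execution on $M^c$ and keep its valuations. By induction each relation contains its former content, so all retrievals remain possible. The converse is immediate. For (ii), apply the embedding to the execution. In (iii) the system has finitely many states. ∎

A relational structure has *tree-depth at most $d$* if there is a forest on its elements, with at most $d$ levels, such that the entries of each fact lie on one branch. A map $h'$ *refines* a map $h$ with the same domain if $h'(a)=h'(b)$ implies $h(a)=h(b)$.

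Suppose $\Gamma$ has $\ell$ levels, and each task has at most $v$ variables and at most $k$ children. Put $d=v+\ell v(k+3)$.

**Lemma 10.** *If $\Gamma$ has an error on $M$, there are a countable colored structure $F$ of tree-depth at most $d$ and a homomorphism $h:F\to M^c$ with the following property. Every $A$ that admits a homomorphism $F\to A$ refining $h$ is bad.*

Intuitively, $F$ has one element for each value that the execution chooses. Refining $h$ creates no new collisions in the artifact relations. The proof is in Appendix A.

### 4.2 Templates

This subsection applies to any finite relational signature without nullary symbols.

**Definition 11.** A *template* $\tau$ of depth $d$ consists of:

- a finite rooted tree with all leaves at depth $d$, the root having depth 0;
- pairwise disjoint finite sets $X_t$ of *elements*, one for each node $t$, possibly empty; we write $B_t$ for the union of these sets on the path from the root to $t$;
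- an element $e_t\in B_t$ for each non-root node $t$;
- a set of facts, each with all its entries in a single $B_t$.

For $1\le n\le\omega$, the *unfolding* $U_n(\tau)$ replicates every non-root node $n$ times below each copy of its parent. Formally, the *copies* of a node $t$ of depth $i$ are the pairs $(t,w)$, where $w$ is a sequence of $i$ numbers smaller than $n$. The copies form a tree. Each copy of $t$ is the *home* of one copy of each element of $X_t$. A fact holds on a tuple of $U_n(\tau)$ iff it holds in $\tau$ on the underlying elements and the homes lie on one branch.

We next define a sentence $\theta_\tau$, using the elements of $\tau$ as variables. Let $E_t$ be the set of all $e_s$ with $s$ a non-root node on the path to $t$, including $t$. Let $\alpha_t$ be the conjunction of all $\neg R(\bar e)$ such that $\bar e$ is a tuple over $E_t$ and $R(\bar e)$ is not a fact of $\tau$. Put $\theta_t=\alpha_t$ for a leaf $t$, and otherwise
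$$\theta_t=\alpha_t\wedge\forall y\bigvee_{s\text{ child of }t}\exists X_s\,(y=e_s\wedge\theta_s).$$
Finally, $\theta_\tau=\exists X_{\rm root}\,\theta_{\rm root}$. It says that any $d$ successively chosen elements can be matched along a branch of $\tau$ that records all facts among them.

**Lemma 12.** *Let $\tau$ have depth $d$, let $A\models\theta_\tau$, and let $F$ be countable of tree-depth at most $d$. Then every homomorphism $F\to A$ is refined by a homomorphism $F\to U_\omega(\tau)$.*

So the infinite unfolding offers at least the behaviors of $A$. The key lemma says that $\tau$ can be chosen so that its finite unfoldings offer no more.

**Lemma 13.** *For every nonempty structure $A$ and every $d$ there is a template $\tau$ of depth $d$ such that $A\models\theta_\tau$ and $U_n(\tau)$ embeds in $A$ for every finite $n$.*

Both lemmas are proved in Appendix B. They have a consequence for queries, whose proof previews that of Theorem 4.

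**Corollary 14.** *Let $\mathcal Q$ be a set of Boolean conjunctive queries with inequalities, over a finite relational signature. Suppose the relational atoms of each query have tree-depth at most $d$. Then the union of $\mathcal Q$ is equivalent to the union of a finite subset, with no restriction on the inequalities.*

*Proof.* Let $\mathcal N$ consist of the $\theta_\tau$, for $\tau$ of depth $d$, such that $U_\omega(\tau)$ satisfies no query in $\mathcal Q$. By Lemma 12, a model of such a sentence satisfies no query in $\mathcal Q$. A query true in $U_\omega(\tau)$ is true in some finite unfolding. Hence, by Lemma 13, every structure satisfies a member of $\mathcal Q\cup\mathcal N$. By compactness finitely many members cover all structures, and those from $\mathcal Q$ form the required subset. ∎

### 4.3 Symbolic Representation

Fix a template $\tau$ and write $U_n$ for $U_n(\tau)$. Let $G_n$ be the group of automorphisms of the tree of copies that preserve the underlying nodes of $\tau$. It acts on $U_n$ by automorphisms.

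The *type* of a tuple lists the underlying template elements and, for each pair of entries, the depth of the last common ancestor of their homes. It determines the equalities and facts among the entries. We use two properties.

- **(G1)** Tuples of $U_n$ with the same type lie in the same $G_n$-orbit. Indeed, their homes span isomorphic finite subtrees, and the isomorphism extends level by level.
- **(G2)** There are finitely many types of length $r$, and all occur in $U_n$ when $n\ge r$.

Given a tuple $\bar u$, call a copy *anchored* if it is the root or lies on the path to the home of an entry of $\bar u$. A *petal* is a maximal subtree of unanchored copies. A tuple *meets* a petal if one of its entries has its home there. The type of $(\bar u,\bar s)$ is *free* if $\bar s$ meets a petal, and *bound* otherwise. A member of $G_n$ that fixes $\bar u$ fixes all anchored copies. So, by (G1), $\bar u$ and a bound type determine $\bar s$.

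The *record* of a segment of $T$ consists of the first valuation of the segment, followed by one *block* for each child $C$. The block is the last valuation of $C$ if $C$ is opened and closed in the segment. It is the first valuation of $C$ if $C$ is opened and never closed, and is arbitrary otherwise. A record has length at most $r=v(k+1)$ and contains every value that $T$ holds during the segment.

We define a counter system $\Gamma_\tau$. For each active task, its control state stores the type of the current record, a pointer from each variable to a position of the record, the color, and the children opened in the segment. A task with an artifact relation has one counter for each type of $(\bar u_T,\bar s_T)$.

Steps obey the control rules of Definition 2, with conditions read from colors. They treat the data as follows.

- When a segment starts, its record type is guessed and the pointers are set to its first valuation. Each new valuation gets a color that holds on the positions pointed to.
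- When $C$ is opened, the entries passed through $f_C$ must equal the input entries of block $C$. The inputs in the new record of $C$ must have the type of those entries. The counters of $C$ are reset to zero.
- In an internal service, the old and new records must give the inputs the same type. An insertion increments the counter for the type of the old $(\bar u_T,\bar s_T)$ if that type is free, and sets it to 1 if it is bound. A retrieval then decrements the counter for the type of the new $(\bar u_T,\bar s_T)$, which must be positive.
- When $C$ closes, its valuation must have the type of block $C$ in the parent's record. The pointers of the overwritten variables are redirected into that block.
- After each step, any counter may decrease.

Counters of bound types are at most 1 and are kept in the control state. Thus $\Gamma_\tau$ is a computable lossy Vector Addition System with States (VASS) with resets.

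**Lemma 15.** *The following are equivalent: (1) $U_\omega$ is bad; (2) $\Gamma_\tau$ has an execution with trace in $L$; (3) $U_n$ is bad for some finite $n$.*

The proof is in Appendix C.

### 4.4 Proof of Theorem 4

For a finite colored structure $A$, let $\varepsilon_A$ be the existential sentence stating that $A$ embeds. Define
$$\mathcal P=\{\varepsilon_A: A\text{ is finite and bad}\},\qquad \mathcal N=\{\theta_\tau:\tau\text{ has depth }d\text{ and }U_\omega(\tau)\text{ is not bad}\}.$$
We read these as sentences about $M$, replacing each $R_{T,\kappa}$ by its definition.

If $M$ satisfies a member of $\mathcal P$, it has an error by Lemma 9. If it satisfies a member of $\mathcal N$, it has none, by Lemmas 10 and 12.

Every $M$ satisfies a member of $\mathcal P\cup\mathcal N$. To see this, take the template $\tau$ that Lemma 13 gives for $M^c$. Either $\theta_\tau\in\mathcal N$, or by Lemma 15 some finite $U_n(\tau)$ is bad, and this structure embeds in $M^c$.

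By compactness, some finite disjunction of members of $\mathcal P\cup\mathcal N$ is valid. Let $\Psi$ be the disjunction of those from $\mathcal P$, with the existential quantifiers of the $\varepsilon_A$ moved to the front. A model of $\Psi$ has an error. Any other structure satisfies a member of $\mathcal N$ and has none. ∎

## 5. Verification

### 5.1 Computing the Rewriting

We now prove Theorem 7. The set $\mathcal P$ is recursively enumerable by Lemma 9. If $\mathcal N$ is too, we can search for a finite disjunction together with a proof of its validity. The search terminates by Section 4.4 and Gödel's completeness theorem. By Lemma 15, it therefore suffices to decide whether $\Gamma_\tau$ has a trace in $L$.

**Case (a).** We apply the bottom-up method of [5] to $\Gamma_\tau$. A *summary* for $T$ consists of an input type, a truth assignment $\eta$ and a result. The result is the type and color of a last valuation, or $\bot$ for an activation that never closes.

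Consider the subsystem rooted at $T$, in which $T$ may close unless it is the root of $\Gamma$. A summary is *realizable* if it describes the activation of $T$ in an execution of this subsystem that ends by closing $T$ or is a run, with all local traces accepted under suitable assignments.

Suppose the realizable summaries of the children are known. Form the product of the component of $T$ in $\Gamma_\tau$ with $B(T,\eta)$. At each opening of a child, guess a realizable summary with the right input type. Allow the child to close only with the result stated there. This is a VASS without resets.

A summary with result other than $\bot$ is realizable iff this VASS, started with the given input type, can close with that result in a final automaton state. A summary with result $\bot$ is realizable iff one of the following holds:

- the VASS has an accepting infinite execution;
- it can reach a final automaton state where some child is active and every active child has result $\bot$.

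Necessity follows by restricting an execution to the steps that $T$ observes. For sufficiency, insert the witness of each closing child between its opening and closing. Then interleave fairly the witnesses of the finitely many children that never close.

These tests are instances of state reachability and repeated state reachability for VASS, which are decidable [13]. Finally, $\Gamma_\tau$ has a trace in $L$ iff the root has a realizable summary whose assignment makes the formula false.

**Case (b).** This is control-state reachability in a VASS with resets, which is decidable [7].

**Case (c).** The hosts lie on one branch. List them from the top as $P_1,\dots,P_m$. Let $Z_i$ be the set of free-type counters of the children of $P_i,\dots,P_m$, and let $Z_0$ be the set of all free-type counters. Then $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m$.

Replace the resets of these counters by a reset of $Z_i$ at the start of each segment of $P_i$, for $i\ge1$. At such a moment no proper descendant of $P_i$ is active, so no counter in use is affected. Each child of $P_i$ is opened at most once per segment, so it still starts with zero counters. The traces are therefore unchanged.

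Take the product with the Büchi automaton, the safety case being covered by (b). Implement losses by decrement loops, and replace each reset of $Z_i$ by a test that all of $Z_i$ is zero. This again preserves the traces, since losses can empty $Z_i$ first. The tested sets form a chain, so we have a VASS with nested zero tests. Reachability between configurations of such systems is decidable [12, 20].

An accepting execution exists iff some reachable configuration $(q,\bar c)$, with $q$ accepting, returns to itself in at least one step of $\Gamma_\tau$. Indeed, by Dickson's lemma an accepting execution visits some accepting $(q,\bar c)$ and later $(q,\bar c')$ with $\bar c'\ge\bar c$, and the surplus can be lost.

To test this, write $\bar z$ for the counters and add three untested copies $\bar y_1,\bar y_2,\bar y_3$. Run the following program.

1. Guess $q$, and load the same arbitrary vector into the three copies.
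2. Simulate the system from its initial configuration to $q$.
3. Decrement $\bar z$ and $\bar y_1$ together any number of times, then test $Z_0$ for zero.
4. Move units from $\bar y_2$ to $\bar z$.
5. Simulate at least one step, going from $q$ to $q$.
6. Decrement $\bar z$ and $\bar y_3$ together any number of times.

The program can end with all counters zero iff the required $(q,\bar c)$ exists. ∎

### 5.2 Applications

Each of the following gives decidable verification in cases (a)–(c).

**Keys, foreign keys and real arithmetic.** This is the setting of [5]. Given a model of a quantifier-free formula, keep the tuples whose keys are values of variables, the tuples they reference, and one default tuple in each nonempty relation. In kept tuples whose keys are not values of variables, redirect the foreign keys to default tuples. This preserves the formula and bounds the size of the database. What remains is an existential sentence over the reals.

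**Universal constraints over a decidable domain.** Fix a background structure with decidable existential theory, such as linear integer arithmetic, the reals, or words with concatenation. Consider finite databases over it that satisfy finitely many constraints $\forall\bar x(\alpha\to\gamma)$. Here $\alpha$ is a conjunction of database atoms containing all of $\bar x$, the formula $\gamma$ is quantifier-free, and database atoms have only variables as arguments. This includes all functional dependencies, denial constraints and full tuple-generating dependencies. Restricting a database to the values of the terms of a quantifier-free formula preserves both the formula and the constraints. So satisfiability reduces to the background theory, and Corollary 8 applies.

**Guarded conditions.** Suppose the vocabulary has only relations and constants, and that the conditions and the finitely many constraints are in the guarded fragment. This allows universal conditions such as "every item of this order is in stock". After replacing $\bar y$ by constants, $\beta$ is guarded. Its satisfiability together with the constraints is decidable, over all structures or over finite ones [11].

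The proof also gives a computable cutoff. If an error exists on any structure, then one exists there that uses at most $|\bar y|$ distinct values.

## 6. Forks and Undecidability

The restriction in case (c) cannot be relaxed for any hierarchy.

**Theorem 16.** *Fix a hierarchy with a fork. Given a HAS with this hierarchy and an LTL formula over its services, it is undecidable whether all runs on all finite databases satisfy the formula. This holds in the model of [5], with unary database relations, no foreign keys and no arithmetic.*

The two branches of the fork simulate a lossy counter machine by passing its counters back and forth. The proof is in Appendix D.

For the databases of [5], LTL-FO verification on a hierarchy is thus decidable exactly when the hierarchy has no fork. The decidable side includes all systems with two levels, all systems without artifact relations, and the travel booking example of [5]. On a hierarchy with a fork, $\Psi$ still exists but cannot be computed in general.

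## 7. Related Work

The model is due to Deutsch, Li and Vianu [5]. We reuse several of their ideas: segments and life cycles, counters indexed by types, the special treatment of input-bound types, and bottom-up summaries. Their undecidability proof for LTL simulates resets by closing tasks, on a hierarchy that grows with the number of counters. Theorem 16 adapts that idea to every fixed fork. The variant implemented in VERIFAS [15] relaxes the data-flow rules but requires acyclic schemas and no arithmetic.

For systems without artifact relations, Damaggio, Deutsch and Vianu [3] handle dependencies and arithmetic under a restriction called feedback freedom. It was generalized to bounded lookback for finite traces [8, 9, 10]. These conditions limit chains of data dependencies, and Lemma 10 is in their spirit. Those works do not face the inequalities induced by sets. Bojańczyk, Segoufin and Toruńczyk [1] allow unrestricted data flow between finitely many registers, over amalgamation classes. Calvanese et al. [2] verify safety for a model with updatable relations that is incomparable to HAS, using model completions and restrictions on the schema and updates.

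Corollary 14 extends two classical facts about bounded tree-depth. Without inequalities it follows from the finiteness of cores [18]. When all variables are required to be distinct, it follows from Ding's well-quasi-ordering argument [6]. Bounded depth also underlies decidability in the π-calculus [17], and our unfoldings resemble the limit configurations used there [22]. Lemma 13 is a model-theoretic analogue of repeated sunflower extraction, with algebraic closure supplying the kernels.

## 8. Conclusion

The temporal correctness of a hierarchical artifact system is a first-order property of its data. With quantifier-free conditions, verification of HLTL-FO and of safety is decidable over exactly those classes of structures with decidable quantifier-free satisfiability. The same holds for LTL-FO on hierarchies without a fork, and every fork leads to undecidability. Our algorithm searches for a first-order proof and gives no explicit bound on the size of $\Psi$. Finding such a bound, and a direct construction suitable for SMT solvers, remains open.

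## Appendix

### A. Proof of Lemma 10

**Construction.** Replay the error with *vertices* in place of values, and let $h$ send each vertex to the value it stands for. The inputs of a child and the overwritten variables of a parent receive the vertex whose value they copy. Inputs keep their vertices throughout an activation.

An insertion stores the current tuple of vertices of $\bar s_T$, unless its value is already in the relation. In that case it stores nothing. So $h$ always maps the stored tuples bijectively onto the content of the relation. A retrieval removes the stored tuple with the required value and assigns it to $\bar s_T$. All other variables get fresh vertices at the start of each segment.

For each new valuation of a task $T$, of color $\kappa$, record the fact $R_{T,\kappa}$ on its vertices. This defines $F$, and $h$ is a homomorphism.

Let $h':F\to A$ refine $h$. Apply $h'$ to the valuations and stored tuples of the replay, and keep the colors. Tuples stored together have distinct images under $h$, hence under $h'$. So a retrieval removes the image of no other stored tuple. If the replay skipped an insertion, any surplus tuple is lost after the step. We obtain an execution on $A$ with the same trace.

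**Tree-depth.** We work with the graph that joins vertices occurring in a common fact. Deleting $j$ vertices lowers tree-depth by at most $j$, and the tree-depth of a disjoint union is the supremum over its parts.

For an activation $I$, let $F_I$ be the graph of the facts recorded by $I$ and the activations below it. Let $F_I^-$ be $F_I$ without the input vertices of $I$. We show by induction that $F_I^-$ has tree-depth at most $jv(k+3)$ if the subtree of its task $T$ has $j$ levels.

Link two segments of $I$ if the later one starts by retrieving the tuple stored at the end of the earlier one. The links partition the segments into chains, called *life cycles*. We count the facts of a child activation and of the activations below it as part of the segment that opened it. A non-input vertex passes between segments only along links. Hence $F_I^-$ is a disjoint union over the life cycles.

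Along a life cycle, a variable of $\bar s_T$ changes its vertex only when a null value is replaced by a non-null one. This happens at most once. So the variables $\bar s_T$ hold at most $2v$ vertices in the life cycle. Delete them. Each remaining vertex belongs to a single segment.

In a segment, the variables of $T$ hold at most $v(k+1)$ vertices, since each child returns at most once. Delete these too. What remains is a disjoint union of subgraphs of the graphs $F_{I'}^-$, for child activations $I'$. This proves the inductive claim. Restoring the inputs of the root gives the bound $d$. ∎

### B. Proofs for Templates

**Proof of Lemma 12.** Let $h:F\to A$ be a homomorphism, and fix a forest witnessing the tree-depth of $F$. We assign a distinct copy of a node to each vertex. At the same time we build a partial map $g:U_\omega(\tau)\to A$.

First define $g$ on the elements of the root copy so that $\theta_{\rm root}$ holds. Then process the vertices from the top. Suppose the parent of a vertex $a$ has been assigned a copy of $t$, and $\theta_t$ holds under the values of $g$ on the path to that copy. For a root of the forest, use the root copy. The node $t$ is not a leaf, since the forest has at most $d$ levels.

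Instantiate $y$ in $\theta_t$ by $h(a)$. This gives a child $s$ of $t$ and values for $X_s$ such that $e_s=h(a)$ and $\theta_s$ holds. Assign to $a$ a copy of $s$ below the parent's copy, using different indices for different siblings. Define $g$ on its elements by these values. Let $h'(a)$ be the copy of $e_s$ on the path to this copy.

Then $g\circ h'=h$, so $h'$ refines $h$. Consider a fact $R(\bar a)$ of $F$, and let its deepest vertex be assigned a copy of $s$. The entries of $h'(\bar a)$ have their homes on the path to that copy, and their underlying elements $\bar e$ lie in $E_s$. Both $R(h(\bar a))$ and $\alpha_s$ hold in $A$, so $R(\bar e)$ is a fact of $\tau$. Hence $R(h'(\bar a))$ holds in the unfolding. ∎

**Proof of Lemma 13.** For a given template, each required property is a first-order sentence about $A$. We may therefore pass to an elementary extension that is $\aleph_1$-saturated and strongly $\aleph_1$-homogeneous [14].

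For finite $E\subseteq A$, the algebraic closure $\operatorname{acl}(E)$ is the union of the finite sets definable with parameters in $E$. It is countable. We use three standard facts.

- If $E\subseteq K\subseteq\operatorname{acl}(E)$ and $K$ is finite, then $\operatorname{acl}(K)=\operatorname{acl}(E)$. Every element outside this set has an infinite orbit under the automorphisms fixing $K$ pointwise.
- If $A$ is covered by sets definable over one countable set of parameters, then finitely many of them cover $A$. This is saturation.
- Suppose a group acts on a set, $X$ and $Z$ are finite subsets, and every element of $X$ has an infinite orbit. Then some group element maps $X$ to a set disjoint from $Z$. This is Neumann's lemma [19].

For the induction, we allow a template to have a *marked* set $E\subseteq X_{\rm root}$, which is added to every $E_t$ in the definition of $\alpha_t$. The lemma is the case $E=\emptyset$, $j=d$ of the following claim.

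*Claim.* For every $j$ and finite $E\subseteq A$ there is a template $\tau$ of depth $j$, with marked set $E$ and $X_{\rm root}\subseteq A$, such that:

1. $\theta_{\rm root}$ holds in $A$ when each element of $X_{\rm root}$ denotes itself;
2. every finite $U_n(\tau)$ embeds in $A$ by a map that is the identity on $X_{\rm root}$.

For $j=0$, take $X_{\rm root}=E$ with the facts that $A$ has on $E$.

Let $j>0$. For each $a\in A$, take a template $\tau^a$ of depth $j-1$ for $E\cup\{a\}$. Split its root set into the part $K_a$ inside $\operatorname{acl}(E)$ and the rest $Y_a$. Note that $E\subseteq K_a$. Put
$$\chi_a(y)=\exists Y_a\,(y=a\wedge\theta^a_{\rm root}),$$
where $\theta^a_{\rm root}$ is the root formula of $\tau^a$. Here the elements of $Y_a$ are read as variables and those of $K_a$ as parameters. This applies also to $a$ itself.

Each $\chi_a$ has its parameters in $\operatorname{acl}(E)$ and holds of $a$. So finitely many formulas $\chi_{a_1},\dots,\chi_{a_m}$ cover $A$.

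Let $\tau$ have the root set $K=\bigcup_i K_{a_i}$. Attach the tree of each $\tau^{a_i}$ below the new root. Its old root $s_i$ gets $X_{s_i}=Y_{a_i}$ and $e_{s_i}=a_i$. Rename the elements outside $K$ apart, and take all facts of all $\tau^{a_i}$.

For (1), each node of the $i$-th subtree has the same set $E_t$ as in $\tau^{a_i}$. Adding facts only removes conjuncts from $\alpha_t$. So the old formulas imply the new ones, and the covering gives the universal part of $\theta_{\rm root}$. Each conjunct of $\alpha_{\rm root}$ is a conjunct of $\theta^{a_1}_{\rm root}$, and thus holds.

For (2), $U_n(\tau)$ consists of $K$ and finitely many disjoint *pieces*. Each piece is a copy of some $U_n(\tau^{a_i})$ without $K_{a_i}$. Every fact lies within one piece together with its set $K_{a_i}$, and comes from that copy of $U_n(\tau^{a_i})$. We embed the pieces one at a time.

Let $Z$ consist of $K$ and the images chosen so far, and let the next piece come from $\tau^a$. By Neumann's lemma, an automorphism $\gamma$ fixes $K_a$ pointwise and maps $Y_a$ outside $Z$. Compose $\gamma$ with the embedding of $U_{n+|Z|}(\tau^a)$ given by the induction hypothesis.

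By injectivity, at most $|Z|$ of the subtrees hanging from the root of this unfolding have images that meet $Z$. For each child of the root of $\tau^a$, keep $n$ copies whose subtrees avoid $Z$, and trim their deeper levels to $n$ copies. This embeds $U_n(\tau^a)$, fixes $K_a$, and sends all other elements outside $Z$, as required. ∎

### C. Proof of Lemma 15

(3) implies (1) by Lemma 9.

For (1) ⇒ (2), take an execution on $U_\omega$. Guess the true record types, and let each counter be the number of stored tuples of its type. A colliding insertion of a free type is matched by an increment followed by a loss.

For (2) ⇒ (3), we first bound the counters. This is automatic for a finite execution. For an infinite one, consider the product with the Büchi automaton. By Dickson's lemma, it visits some accepting control state twice, with counter vectors $\bar c\le\bar c'$. Lose the surplus at the second visit and repeat the loop forever.

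So there is an execution with trace in $L$ in which the sum of the counters after each step is at most some $b$. Let $n=v(b+1)+r+1$. We realize this execution in $U_n$.

**One activation.** Let $\bar u$ be a tuple of $U_n$ with the input type of an activation, and take petals relative to $\bar u$. We choose records of the guessed types, all with inputs $\bar u$, and maintain two invariants:

- the relation holds as many tuples of each type as the counter says;
- the stored tuples and the current record meet pairwise disjoint sets of petals.

The first record exists by (G1) and (G2). Losses are matched by dropping tuples.

Consider an internal service. An inserted tuple of free type meets a petal of the old record, so it is not already stored. An inserted tuple of bound type is the only one of its type. In both cases the counters remain correct, and the stored tuples still meet disjoint sets of petals. For a retrieval, remove a stored tuple $\bar t$ of the required type.

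By (G1) and (G2), there is a new record of the guessed type with inputs $\bar u$ and, after a retrieval, with $\bar t$ in the positions of $\bar s_T$. Suppose this record shares a petal $P$ with a stored tuple. Then $\bar t$ does not meet $P$.

The record and the stored tuples have fewer than $n$ entries in total. So some sibling subtree $P'$ of $P$, over the same template node, contains none of their homes. Since $\bar u$ is part of the record, $P'$ is a petal. Apply to the record alone the member of $G_n$ that exchanges $P$ and $P'$. This preserves its type and fixes $\bar u$ and $\bar t$. Repeating the exchange for each shared petal restores the second invariant.

**The hierarchy.** We treat the activations from the top, starting with any inputs of the right type for the root. Suppose the records of an activation are fixed, and consider the activation of a child $C$ that it opens. The values passed to $C$ have the required input type and equal the input entries of block $C$. Realize the child activation with these inputs, as above.

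If the child closes, its last valuation has the type of block $C$. By (G1), some $\gamma\in G_n$ maps that valuation to the block. Both have the same inputs, so $\gamma$ fixes them. Apply $\gamma$ to all records and stored tuples of the child activation before treating its own children.

Now read the valuations through the pointers, in the order of the given execution. They form an execution on $U_n$ with the same trace. ∎

### D. Proof of Theorem 16

A *lossy counter machine* has finite control and $m$ counters, initially zero. Its instructions increment a counter, decrement a positive counter, or reset a counter. Counters may decrease after each instruction. It is undecidable whether some computation visits a given state $q_f$ infinitely often [16, 21]. Those papers also use zero tests, which under losses are interchangeable with resets.

**The system.** Let $P_0,P_1$ be incomparable hosts, with children $C_0,C_1$ that have artifact relations. The database has unary relations $R_1,\dots,R_m$. They are disjoint, since distinct relations have disjoint key domains in [5].

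Each task has one ID variable $x$, and there are no inputs or returned values. All opening conditions, and the closing conditions of non-root tasks, are true. The tasks $P_0,P_1,C_0,C_1$ have an *idle* service $\langle\mathit{true},\mathit{true},\emptyset\rangle$. The tasks $C_0,C_1$ store $x$ in their relations and also have the services
$$\mathit{ins}_j=\langle R_j(x),\mathit{true},\{+\}\rangle,\qquad \mathit{ret}_j=\langle\mathit{true},R_j(x),\{-\}\rangle .$$
Let $\mathit{add}_j$ stand for an idle step followed by $\mathit{ins}_j$.

**The simulation.** A fixed prefix opens the tasks on the paths from the root to $P_0$ and $P_1$, and then opens $C_0$. It is followed by rounds $0,1,2,\dots$ In round $i$, the task $C_{i\bmod 2}$ is *current* and the other one is *next*. A round simulates one instruction:

1. For an increment of counter $j$, the current task performs $\mathit{add}_j$. For a decrement it performs $\mathit{ret}_j$.
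2. The parent of the next task idles and opens the next task.
3. Any finite number of times, the current task performs $\mathit{ret}_j$ and then the next task performs $\mathit{add}_j$. Each time, $j$ is any counter that the instruction does not reset.
4. The current task closes.

Let $W$ be the ω-regular set of sequences of rounds that follow the machine's control and visit $q_f$ infinitely often. Step 2 is possible because $P_0$ and $P_1$ are incomparable. Both act infinitely often, so every execution that follows the prefix and then $W$ is a run.

At the start of a round, let counter $j$ be the number of elements of $R_j$ stored by the current task. Each round applies its instruction to these numbers, followed by losses due to collisions or incomplete transfers. So a run following $W$ gives a computation that visits $q_f$ infinitely often.

Conversely, if such a computation exists, then one with bounded counters exists, by Dickson's lemma and losses. Take each $R_j$ larger than the bound and avoid collisions. This gives a run following $W$ on a finite database.

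**The formula.** Take a Büchi automaton for $W$. For each of its states $q$, give $C_0$ and $C_1$ an additional idle service that *announces* $q$. An LTL formula $\xi$ states that the prefix occurs, that afterwards announcements alternate with other services, and that the announced states form an accepting computation of the automaton on those services.

Announcements do not affect the relations. They can always be inserted, because after the prefix one of $C_0,C_1$ is active and an idle step may leave $x$ unchanged. Hence all runs satisfy $\neg\xi$ iff the machine has no computation that visits $q_f$ infinitely often. ∎
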